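# Shared Noise on a Budget: Preprocessing versus Error for Every Linear Workload in the Statistical High-Privacy Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

When $m$ provers each add independent noise to a private count, the variance is $m$ times that of a trusted curator. Park and Fan remove this factor by sampling one shared noise value, which consumes fresh preprocessing at every release. We determine how the optimal error falls as the amount of preprocessing grows, for every workload of linear queries.

We consider squared error and statistical privacy against a semi-honest coalition of all provers but one. Preprocessing consists of arbitrary independent correlations, each among at most $k$ provers. We show that a budgeted version of the factorization norm characterizes the optimal error under $\mu$-Gaussian differential privacy. The characterization is tight up to a factor $1+\eta$ in the error and a factor depending only on $\eta$ in the preprocessing. The upper bound holds for all parameters. The lower bound allows unlimited interaction and computation, and assumes $\mu\le\eta^2/(40k)$ and at least $32mN/(\eta\mu^2)$ clients, where $N$ is the universe size.

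In this regime, for fixed $m$ and large $N$, continual counting over $N$ steps with $N^\gamma$ bits of preprocessing ($0\le\gamma\le1$) has optimal root-mean-square error $(\gamma+(1-\gamma)\sqrt m)\ln N/(\pi\mu)$, up to a factor $1+\eta$. Sublinear preprocessing therefore matches a curator for this task, whereas histograms need a linear amount. When $k$ divides $m$, we also characterize protocols in which the provers do not interact.

## 1 Introduction

Differential privacy (DP) can be enforced without a trusted curator by secret-sharing the data among $m$ provers, at least one of whom is honest [4, 25, 26]. No prover can rely on the noise of the others, so the simplest protocols have each prover add a full noise sample. The error then grows by a factor $\sqrt m$.

Park and Fan [23] avoid this loss for a single count. Their provers generate one noise sample in shared form, using interaction and Beaver triples from an ideal preprocessing phase. They name this preprocessing as the main limitation of their approach, and it grows linearly with the number of releases.

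Applications release many related counts, so the question is what a given amount of preprocessing can buy for a whole collection of queries. A protocol might reuse correlations across queries, choose correlations better than triples, or replace preprocessing by interaction. We show that, for statistical privacy with small privacy parameter and many clients, one strategy is essentially optimal for every workload. It factorizes the workload and chooses, separately for each noise coordinate, how many provers share a sample.

### 1.1 Our Contributions

Let $k$ bound the number of provers involved in any one correlation. Oblivious transfer (OT) has $k=2$, and the triples of [23] have $k=m$. Define
$$c_k(g)=\log_2 g+\frac{g-1}{k}.$$
For a workload matrix $W$ and a budget of $b$ bits per prover, define
$$\mathcal E(W,b)=\inf\Big\{\sum_i \frac{m}{g_i}\|L_i\|^2:\ W=LR,\ \ \|R\|_{1\to2}\le1,\ \ g_i\in[1,m],\ \ \sum_i c_k(g_i)\le b\Big\}.\tag{1}$$
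Here $L_i$ is the $i$-th column of $L$, and $\|R\|_{1\to2}$ is the largest Euclidean norm of a column of $R$. All results below concern statistical privacy against semi-honest coalitions.

- **A Mechanism for Every Budget:** With $O_\eta(b)$ bits per prover, we achieve $\mu$-Gaussian DP and squared error $(1+\eta)\mathcal E(W,b)/\mu^2$ (Theorem 2).
- **A Matching Lower Bound:** For $\mu\le\eta^2/(40k)$ and sufficiently many clients, every protocol with $b$ bits per prover has error at least $\mathcal E(W,24b)/((1+\eta)\mu^2)$ (Theorem 3). The correlations, messages and estimator are arbitrary.
- **The Role of Interaction:** In the same regime, if $k$ divides $m$, forbidding interaction among provers adds exactly the constraint $g_i\le k$ to (1) (Theorem 4).
- **Explicit Trade-offs:** We evaluate (1) exactly for histograms, and with its leading constant for continual counting with a fixed number of provers (Section 5).

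### 1.2 Technical Overview

**The Primitive: Cancelling Local Noise.** We never sample a precise noise distribution inside a secure computation. Each of $g$ provers samples wide noise locally. The group then publishes a private estimate of the total and subtracts it. The estimate is refined along a binary tree. Small groups near the leaves handle the large magnitudes and fine digits, so the root, where secure gates are expensive, handles only a constant number of bits. Each prover uses $O_\eta(c_k(g))$ bits, whatever the privacy parameter.

**From a Protocol to a Factorization.** An arbitrary protocol comes with no factorization, and we extract one from the Fisher information of a coalition's posterior. The data are discrete, so they must first be smoothed. Smoothing each histogram coordinate can add more error than we are trying to bound. We instead use a fixed-point iteration to find smoothing noise that is small in every direction relative to the resulting inverse Fisher matrix.

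**Charging All Directions to One Budget.** Choose $r+1$ provers and reveal the correlations that link them. Their inputs become independent given the transcript, so their posterior variances add. If a direction has variance overhead well below $r$, a prover's shares with $r$ random partners must therefore carry information about that direction. Different directions need different values of $r$. Han's inequality shows that their costs nevertheless add.

### 1.3 Related Work

**Distributed Noise Generation.** Secure noise sampling goes back to Dwork et al. [10], with more efficient samplers in [5, 13] and verifiable ones in [4, 23, 26]. These works bound the cost of particular samplers. Correlated-noise mechanisms [24, 27] optimize the joint law of the noise, without a budget on its size.

**Lower Bounds for Distributed Protocols.** Without preprocessing, the square-root loss follows from the independence of inputs given the transcript [3, 6]. We use the same property, which also underlies [21]. Cheu and Yan [7] study non-interactive multi-server protocols, and Haitner et al. [14] derive OT from computationally private inner products. Lower bounds on the correlated randomness needed for secure computation appear in [2, 16, 28]. They assume that a prescribed function is computed with little or no further leakage, which a DP protocol need not do.

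**Factorization Mechanisms.** In the central model, factorization mechanisms are near-optimal for many clients [11] and among unbiased mechanisms [22]. Our evaluations of (1) adapt the singular-value bound of Li and Miklau [19] and the circulant method of Mathias [20]. The constant $1/\pi$ for central continual counting appears in [17].

**Entropy Inequalities.** Bounding posterior entropy by Fisher information is classical [8]. Our chaining of Han's inequality [15] follows the converse for symmetrical multilevel diversity coding [29].

**Gap and Our Contribution.** These results describe two endpoints: independent noise, and emulation of a curator. We know of no earlier characterization of the error of a general workload under a preprocessing budget. Formula (1) supplies one in the regime stated above.

## 2 Preliminaries

**Notation.** We write $\log$ for $\log_2$, and $\Phi$ for the standard normal distribution function. Throughout, $2\le k\le m$. The map $\mathrm{Clip}_A$ projects onto $[-A,A]$. The map $\mathrm{Round}_h$ rounds randomly and without bias to one of the two nearest multiples of $h$.

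### 2.1 Workloads

A workload is a nonzero matrix $W\in\mathbb Z^{d\times N}$ with columns $W_1,\dots,W_N$. Put $W_\bot=0$. Each of $n$ clients holds a value in $[N]\cup\{\bot\}$, and the answer on a database $X=(x_1,\dots,x_n)$ is $Q(X)=\sum_cW_{x_c}$. Two databases are neighbors if one client changes between $\bot$ and an element of $[N]$. The count in [23] is the case $W=(1)$. A protocol with output $M$ has error $\max_X\mathbb E\|M-Q(X)\|^2$.

### 2.2 Privacy and threat model

The clients, $m$ provers and a verifier have private coins and private channels. They may interact for any finite number of rounds, after which the verifier outputs $M$. All parties follow the protocol and are computationally unbounded. For distributions $P,P'$, let
$$d_G(P,P')=\sup_E\big|\Phi^{-1}(P(E))-\Phi^{-1}(P'(E))\big|,\qquad \mathrm{Hel}^2(P,P')=\int\big(\sqrt{dP}-\sqrt{dP'}\big)^2,$$
where events of equal probability contribute $0$.

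Fix a client and a prover, and let $P,P'$ be the laws of the joint view of all other parties on two neighbors differing at that client. The protocol is **$\mu$-Gaussian DP** ($\mu$-GDP) [9] if $d_G(P,P')\le\mu$ for all such choices. It is **$\mu$-Hellinger private** if $4\,\mathrm{Hel}^2(P,P')\le\mu^2$ for all such choices.

The second notion is weaker. It follows from $\mu$-GDP, and from $(\epsilon,\delta)$-DP with $\mu^2=\epsilon^2+8\delta$ (Appendix A).

### 2.3 Preprocessing

Preprocessing is a fixed finite list of *items*, sampled independently of one another and of all inputs and coins. An item gives a bit string of fixed length, called a share, to each prover in a fixed set. It may also post a public string of any length. The joint distribution within an item is arbitrary.

The preprocessing has **arity** $k$ if each item involves at most $k$ provers. Its **size** is the total length of all shares. A random bit-OT has arity $2$ and size $4$. A committed triple over $\mathbb Z_q$, as in [23], has arity $m$ and size $6m\lceil\log q\rceil$, and its commitments form the public string.

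## 3 Shared Noise Generation by Cancellation

### 3.1 Computation within a group

A group of $g'$ provers can evaluate a Boolean circuit on XOR-shared wires. XOR gates are local, and a random bit is the XOR of one coin from each member.

For an AND gate, split the group into blocks of size $\lfloor k/2\rfloor$, with at most one smaller block. Then $xy=\bigoplus_{P,P'}x_Py_{P'}$, where $x_P$ is the XOR of the shares of $x$ in block $P$. Each term is computed with one binary Beaver triple [1] shared among $P\cup P'$. An AND gate therefore costs each member at most $6(1+3g'/k)$ bits of arity-$k$ preprocessing.

### 3.2 The SharedCancel protocol

Fix a large power of two $a$, and a grid width $\Delta$ such that $1/\Delta$ is an integer multiple of $2^{a+2}$. A single prover samples a standard Gaussian $z_u$ rounded to the nearest grid point, and sets $\hat z=0$.

For $g\ge2$ provers, let $J\ge1$ be the least integer with $\lceil g/2^J\rceil\le k$. Then $2^J\le\max(2,2g/k)\le g$. Halve the group $J$ times, as evenly as possible, and attach the individual provers as leaves at depth $J+1$.

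Put $\omega_j=2^j$ for $1\le j\le J$ and $\omega_{J+1}=2^{\lceil\log g\rceil+1}$. There are at most $\omega_j$ nodes at depth $j$, and $\sum_j1/\omega_j\le1$. Set
$$h_j=2^{-a}\omega_j^{-2},\qquad D_j=a\omega_j,\qquad A_j=16D_j^2,\qquad B_j=\omega_{j+1}A_{j+1}.$$

A node at depth $j\le J$ holds a secret $s\in h_{j+1}\mathbb Z\cap[-B_j,B_j]$ and publishes an estimate $\mathrm{Hint}_j(s)$.

- **Depth $1\le j\le J$.** Let $\Gamma_j=D_j\mathbb Z\cap[-2B_j,2B_j)$, $p_j=(h_j/(4B_j))^2$ and $t_j=\log(|\Gamma_j|/p_j)$. With probability $p_j$, the hint is uniform in $\Gamma_j$. Otherwise it is $\mathrm{Round}_{D_j}(s)+D_jG$ or $\mathrm{Round}_{D_j}(s)-D_j(1+G)$, with equal probability. Here $G$ counts the leading zeros in $t_j$ fair bits.
- **The root.** Consider the channel that outputs the multiple of $h_1$ nearest to $\mathrm{Clip}_{B_0}(s+\mathcal N(0,1))$. It is a finite channel depending only on $a$. We take $\mathrm{Hint}_0$ to be a close approximation with dyadic probabilities, specified in Appendix B.1.

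> 1. Each prover $u$ samples $z_u\in\Delta\mathbb Z$ with probability proportional to $2^{-|z_u|/D_{J+1}}$, and sets $s_u=z_u$ and $e_u=0$.
>
> *For $j=J+1,\dots,1$, the members of each node $v$ at depth $j$ perform Lines 2–3.*
>
> 2. If $j\le J$, let $s_v$ be the sum of the children's labels, and open $e_v\leftarrow\mathrm{Hint}_j(s_v)$.
> 3. Compute the label $\ell_v=\mathrm{Round}_{h_j}(\mathrm{Clip}_{A_j}(s_v-e_v))$ and keep it secret-shared.
> 4. At the root, let $s_\circ$ be the sum of the children's labels, and open $e_\circ\leftarrow\mathrm{Hint}_0(s_\circ)$.
> 5. Let $\hat z$ be the sum of all hints. Multiply $\hat z$ and all $z_u$ by one public random sign.

**Figure 1:** The protocol **SharedCancel**. Its shared noise is $Z=\sum_uz_u-\hat z$.

### 3.3 Security guarantees

**Theorem 1 (Cost, variance and privacy of SharedCancel).** *For every $\eta\in(0,1]$ there are $a$ and $C_\eta$ such that the following hold for all $g\ge1$, $k\ge2$ and $\Delta$ as above.*

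1. *Each prover uses at most $C_\eta c_k(g)$ bits of arity-$k$ preprocessing.*
2. *We have $\hat z\in\Delta\mathbb Z$, $\mathbb EZ=0$ and $\mathbb EZ^2\le1+\eta$.*
3. *Let $\mathcal V_u$ be the joint view of everyone except prover $u$. For all $y,y'\in\Delta\mathbb Z$,*
$$d_G\big((\mathcal V_u,y+z_u),(\mathcal V_u,y'+z_u)\big)\le(1+\eta)|y-y'|.$$

The proof is in Appendix B.1.

## 4 Shared-Noise Factorization Mechanisms

### 4.1 The mechanism

The mechanism takes a rational factorization $W=\tilde L\tilde R$ and an integer $K_i\in[m]$ for each column of $\tilde L$. Choose $\Delta$ so that all entries of $\tilde R$ lie in $\Delta\mathbb Z$. Choose a positive integer $\kappa$ so that $\kappa\Delta\tilde L$ is integral, and a large modulus $q$.

> 1. For each $i$, split the provers into $K_i$ nearly equal groups. Each group runs **SharedCancel**. Let $z_{u,i}$ be prover $u$'s value, and let $\hat z_i$ be the sum of the groups' public values.
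> 2. Client $c$ gives the provers uniformly random additive shares of $\kappa W_{x_c}$ modulo $q$.
> 3. Prover $u$ sends the verifier the sum of its shares plus $\kappa\tilde Lz_u$, modulo $q$, where $z_u=(z_{u,i})_i$.
> 4. The verifier adds the messages, subtracts $\kappa\tilde L\hat z$, decodes into $(-q/2,q/2]^d$ and divides by $\kappa$.

**Figure 2:** The shared-noise factorization mechanism.

As in [23], the noise is generated before the data arrive, and the online computation is linear.

**Theorem 2 (Upper bound).** *For every $\eta\in(0,1]$ there is $C_\eta$ with the following property. For all $W,m,k,n$, all $b\ge0$ and all $\mu>0$, some instance of Figure 2 is $\mu$-GDP, uses arity-$k$ preprocessing of size at most $C_\eta mb$, and has error at most*
$$(1+\eta)\,\mathcal E(W,b)/\mu^2.$$

### 4.2 Optimality among all protocols

**Theorem 3 (Lower bound).** *Let $\eta\in(0,1]$, and assume*
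$$0<\mu\le\frac{\eta^2}{40k},\qquad n\ge\frac{32mN}{\eta\mu^2}.\tag{2}$$
*Every $\mu$-Hellinger private protocol for $W$ with arity-$k$ preprocessing of size at most $mb$ has error at least*
$$\frac{\mathcal E(W,24b)}{(1+\eta)\mu^2}.$$

Theorem 3 uses only honest executions. It therefore also covers verifiable and maliciously secure protocols whose privacy is statistical.

Call a protocol *non-interactive* if the clients send their messages, each prover then sends one message to the verifier, and nothing else is sent. Let $\mathcal E^{\rm ni}$ denote (1) with the added constraint $g_i\le k$.

**Theorem 4 (Protocols without interaction).** *Under (2), the lower bound of Theorem 3 holds for non-interactive protocols with $\mathcal E^{\rm ni}$ in place of $\mathcal E$. If $k$ divides $m$, a non-interactive protocol attains the upper bound of Theorem 2 with $\mathcal E^{\rm ni}$ in place of $\mathcal E$.*

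In this regime, even unlimited pairwise preprocessing leaves a variance overhead of about $m/2$ unless the provers interact. The proofs are in Appendices B.2–B.4.

## 5 Performance Overview

We evaluate the trade-off for two workloads. The proofs are in Appendix B.5.

**Corollary 1 (Histograms).** *For $g\in[1,m]$, we have $\mathcal E(I_N,Nc_k(g))=Nm/g$. Suppose that $2\le K\le m/2$, $\mu\le1/(160k)$ and $n\ge64mN/\mu^2$. Then the least size of arity-$k$ preprocessing for a $\mu$-GDP histogram with error at most $KN/\mu^2$ is*
$$\Theta\Big(Nm\Big(\log\frac mK+\frac m{kK}\Big)\Big).$$

For histograms, batching saves at most a constant factor. Continual counting behaves differently. Its workload $P_N$ is the $N\times N$ lower-triangular all-ones matrix.

**Corollary 2 (Continual counting).** *Fix $m,k,\eta,\mu$ and $\gamma\in[0,1]$. Let $N\to\infty$ with (2) satisfied. Let $\mathrm{OPT}$ be the optimal error of $\mu$-GDP protocols for $P_N$ under a budget of $N^{\gamma+o(1)}$ bits of arity-$k$ preprocessing. For all large $N$, the per-step error $\sqrt{\mathrm{OPT}/N}$ is within a factor $1+\eta$ of*
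$$\big(\gamma+(1-\gamma)\sqrt m\big)\frac{\ln N}{\pi\mu}.$$

The factor $\sqrt m$ disappears linearly in the *exponent* of the budget. For example, $N/\ln N$ bits give the curator's leading constant, although the preprocessing per release tends to zero.

## 6 Conclusion and Limitations

Under (2), the optimal use of preprocessing for any linear workload is described by a factorization and one group size per noise coordinate. Other correlations and protocols gain at most a factor $1+O(\eta)$ in error and a factor $O_\eta(1)$ in preprocessing.

The lower bound requires high privacy and many clients. It also requires statistical privacy, since one-way functions allow OT extension [2].

Our protocols are proved private against semi-honest coalitions. We do not analyze a public audit like that of [23]. The constants $C_\eta$ are large, and we do not claim an efficient algorithm for optimizing (1) on general workloads.

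## A Standard facts

**Gaussian DP [9].** Post-processing does not increase $d_G$. If two steps have distances at most $\mu_1$ and $\mu_2$, the second for every outcome of the first, their composition has distance at most $\sqrt{\mu_1^2+\mu_2^2}$. A pair with $d_G\le\mu$ is a post-processing of $(\mathcal N(0,1),\mathcal N(\mu,1))$. It therefore has $\mathrm{Hel}^2\le2(1-e^{-\mu^2/8})\le\mu^2/4$.

**Approximate DP [18].** An $(\epsilon,\delta)$-indistinguishable pair is a post-processing of $(\delta,(1-\delta)p,(1-\delta)(1-p),0)$ and its reversal, where $p=e^\epsilon/(1+e^\epsilon)$. It therefore has $\mathrm{Hel}^2\le2\delta+2(1-\operatorname{sech}(\epsilon/2))\le2\delta+\epsilon^2/4$.

**Fisher information [8].** We write $\mathsf H$ for Shannon entropy and $\mathsf h$ for differential entropy, both in bits, and put $\mathrm{mmse}(Y\mid V)=\mathbb E\operatorname{Var}(Y\mid V)$. Suppose $Y\in\mathbb R^r$ is a finitely supported vector plus an independent nondegenerate Gaussian. Its Fisher matrix $\mathsf J(Y\mid V)$ is the second-moment matrix of the score $\nabla_y\ln p(Y\mid V)$. We use three facts.

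- The Cramér–Rao inequality gives $\mathsf J(Y\mid V)^{-1}\preceq\operatorname{Cov}(Y)$.
- Adding independent noise replaces the score by a conditional expectation of it, and so can only decrease $\mathsf J$. For the same reason, the Fisher matrix of a subvector is at most the corresponding principal submatrix.
- Stam's inequality, averaged over $V$ by Jensen's inequality, gives $\mathsf h(Y\mid V)\ge\frac r2\log\big(2\pi e\,r/\operatorname{tr}\mathsf J(Y\mid V)\big)$.

For scalar $Y$ we also use $\mathsf h(Y\mid V)\le\frac12\log(2\pi e\,\mathrm{mmse}(Y\mid V))$.

**Han's inequality [15].** For discrete variables $(C_j)$, the average of $\frac1r\mathsf H((C_j)_{j\in S})$ over all $r$-element sets $S$ is nonincreasing in $r$. This remains true under any common conditioning.

## B Formal Proofs

### B.1 Proof of Theorem 1

The case $g=1$ is immediate, because $y+z_u$ is a rounding of $y+\mathcal N(0,1)$. Assume $g\ge2$.

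Call a family $(P_s)$ of discrete distributions **$(\Lambda,\lambda)$-smooth** if, for all $s,s'$, we have $P_s\le e^{\Lambda|s-s'|}P_{s'}$ pointwise and $d_G(P_s,P_{s'})\le\lambda|s-s'|$.

**Lemma 1.** *(a) If $P\le e^\epsilon P'$ and $P'\le e^\epsilon P$, then $d_G(P,P')\le3\epsilon$.*

*(b) Let $(P_s)$ be $(\Lambda,\lambda)$-smooth on consecutive multiples of $h$. Then $x\mapsto\mathbb E P_{\mathrm{Round}_h(x)}$ is $(e^{\Lambda h}\Lambda,e^{\Lambda h}\lambda)$-smooth on their convex hull.*

*Proof.* The function $\psi(p)=\Phi'(\Phi^{-1}(p))$ is concave, vanishes at $0$ and $1$, and has $\psi(1/2)>1/3$. Hence $\psi(p)\ge\frac23p(1-p)$, so $\Phi^{-1}(p)$ is $\frac32$-Lipschitz as a function of $\ln\frac p{1-p}$. In (a), this last quantity changes by at most $2\epsilon$ for every event.

For (b), fix an event and a grid cell. The event's probability $p(x)$ is affine on the cell, and we may assume $0<p(x)<1$, since otherwise it is constant. Both $p$ and $1-p$ vary by a factor of at most $e^{\Lambda h}$. So does $\psi(p)$, because $\psi(p)/p$ is nonincreasing and $\psi(p)/(1-p)$ is nondecreasing.

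Thus the derivatives $p'/p$ of $\ln p$ and $p'/\psi(p)$ of $\Phi^{-1}(p)$ vary by at most this factor. Their averages over the cell have absolute value at most $\Lambda$ and $\lambda$. Integrating across cells proves (b). ∎

**The hints.** Let $1\le j\le J$ and $a\ge16$. We have
$$t_j\le3\log(4B_j/h_j)\le6a+15\log\omega_{j+1},\qquad B_j/D_j\ge32a\omega_{j+1}^2.$$
Hence $t_j+1\le B_j/D_j$, and every hint lies in $\Gamma_j$.

Adjacent probabilities of the two-sided geometric offset differ by a factor of at most $2$. Its two extreme values have probability $2^{-t_j-1}\le p_j/|\Gamma_j|$, which the uniform branch covers. Moving the rounded input by $D_j$ therefore changes each output probability by a factor of at most $2$. By Lemma 1, $\mathrm{Hint}_j$ is $(5/D_j,5/D_j)$-smooth.

At the root, $B_0=128a^2$. The interior density of the clipped Gaussian has logarithmic derivative in $s$ at most $2B_0$ in absolute value. For its two atoms the bound is $2B_0+1$, since $\Phi'(x)/\Phi(-x)\le x+1$ for $x\ge0$. So the ideal root channel is $(2B_0+1,1)$-smooth, and its $L^2$ error is at most $1+h_1$.

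This channel is a finite matrix with positive entries. By continuity, we can choose the dyadic channel $\mathrm{Hint}_0$ to be $(3B_0,1+1/a)$-smooth, with $L^2$ error at most $1+1/a$ on every input.

**Cost.** A node at depth $1\le j\le J$ uses a constant number of additions, comparisons, selections, leading-zero counts and roundings. A rounding adds uniform low-order bits and truncates. All strings have $O(a+\log\omega_{j+1})$ bits, so the node needs that many AND gates. The root needs $O_a(1)$ gates.

A sharing within a child is also a sharing within its parent. At depth $J$, up to $k$ private labels must be added. For this we use one edaBit [12], which consists of additive shares $r_u$ of a uniform $r\in\mathbb Z_{2^\beta}$ and XOR shares of its bits. Here $\beta=O(a+\log g)$ is large enough to hold the signed sum. Each member announces $\ell_u/h_{J+1}-r_u$ modulo $2^\beta$, and one binary adder adds the public total to $r$.

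Nodes at depth $j$ have at most $2g/2^j$ members, and nodes at depth $J$ have at most $k$. By Section 3.1, each prover uses
$$O_a\Big(\log g+\sum_{j=0}^{J-1}(1+j)\Big(1+\frac g{2^jk}\Big)\Big)=O_a\Big(\log g+J^2+\frac gk\Big)$$
bits. This is $O_a(c_k(g))$, because $J^2=O(2^J)=O(1+g/k)$ and $g\ge2$.

**Variance.** All hints lie in $h_1\mathbb Z\subseteq\Delta\mathbb Z$, and the random sign gives $\mathbb EZ=0$. Before the sign is applied, the labels telescope:
$$Z=(s_\circ-e_\circ)+\sum_{v\ne\circ}(s_v-e_v-\ell_v).$$

Consider a node $v$ at depth $j\ge1$. For a leaf, and in the geometric branch of a hint, we have $\Pr[|s_v-e_v|>xD_j]\le4\cdot2^{-x}$. The squared clipping error in these cases has mean at most
$$D_j^2\int_0^\infty8x\,2^{-x-16D_j}\,dx\le17D_j^2\,2^{-16D_j}\le h_j^2.$$
The uniform branch contributes at most $p_j(3B_j)^2\le h_j^2$, and rounding changes a value by at most $h_j$. Therefore $\|s_v-e_v-\ell_v\|_{L^2}\le3h_j$, and
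$$\|Z\|_{L^2}\le1+\frac1a+3\sum_j\omega_jh_j\le1+\frac1a+3\cdot2^{-a}.$$

**Privacy.** The claim is symmetric in the sign, so ignore Line 5. Let $v_0,\dots,v_{J+1}=u$ be the path from the root to $u$. Condition on the other provers' coins and on the executions at all nodes off this path. These are independent of $z_u$.

The random bits used on the path remain uniform, because $u$ contributes to each. Every message of $u$ in a multiplication or an edaBit step is masked by a fresh uniform value. Its share of an opened hint is determined by the hint and the other shares. Thus $\mathcal V_u$ can be simulated exactly from the conditioned data and the hints on the path.

Let $P^j_s$ be the law of $(e_{v_j},\dots,e_{v_0})$ when $s_{v_j}=s$. The family $P^0$ is $(\Lambda_0,\lambda_0)$-smooth, with $\Lambda_0=384a^2$ and $\lambda_0=1+1/a$.

Given $e_{v_j}$, the parent's input is $\mathrm{Round}_{h_j}(\mathrm{Clip}_{A_j}(s-e_{v_j}))$ plus a fixed multiple of $h_j$. Clipping is $1$-Lipschitz. Lemma 1(b) and composition show that $P^j$ is $(\Lambda_j,\lambda_j)$-smooth, where
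$$\Lambda_j=e^{\Lambda_{j-1}h_j}\Lambda_{j-1}+5/D_j,\qquad\lambda_j=e^{\Lambda_{j-1}h_j}\lambda_{j-1}+5/D_j.$$

We have $\sum_jh_j\le2^{-a}$ and $\sum_j5/D_j\le5/a$. Put $\chi=\exp(400a^22^{-a})$. For large $a$, induction gives
$$\Lambda_j\le\chi(384a^2+5/a)\le400a^2,\qquad\lambda_j\le\chi(1+6/a).$$

Finally, reveal $o=y+z_u$ first. By Lemma 1(a), its laws under $y$ and $y'$ have distance at most $3|y-y'|/a$. Given $o$, the hints have law $P^{J+1}_{o-y}$. The total distance is at most $(\chi(1+6/a)+3/a)|y-y'|$. Taking $a$ large proves the theorem. ∎

### B.2 Proof of Theorem 2

We obtain the error factor $(1+\eta)^6$, which suffices after rescaling $\eta$.

**Parameters.** Take a nearly optimal feasible point $(L,R,g)$ of (1). For a small rational $\theta>0$, choose rational $L',R'$ within Frobenius distance $\theta$ of $L,R$, such that $\|W-L'R'\|_F\le\theta^2$. Append the rows $\theta I_N$ to $R'$ and the columns $(W-L'R')/\theta$ to $L'$. Give the new indices $g_i=1$, which costs nothing.

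This is an exact rational factorization. Its right factor has column norms at most $1+2\theta$, and its value tends to the original value as $\theta\to0$. Since $\mathcal E(W,b)>0$, a rational rescaling gives $W=\tilde L\tilde R$ with
$$\|\tilde R\|_{1\to2}\le\frac\mu{1+\eta},\qquad\sum_i\frac m{g_i}\|\tilde L_i\|^2\le\frac{(1+\eta)^3\mathcal E(W,b)}{\mu^2}.$$

Set $K_i=m$ if $g_i\le1+\eta$, and $K_i=\lfloor m/g_i\rfloor$ otherwise. In both cases $K_i\le(1+\eta)m/g_i$.

**Cost.** The first case uses no preprocessing. In the second, groups have at most $3g_i$ members and $c_k(g_i)\ge\eta$. Hence $c_k(3g_i)\le3c_k(g_i)+3\le(6/\eta)c_k(g_i)$. By Theorem 1, each prover uses $O_\eta(b)$ bits.

**Error.** Without wraparound, the output is $Q(X)+\tilde LZ$. The coordinates $Z_i$ are independent and centered, with variance at most $(1+\eta)K_i$. Thus $\mathbb E\|\tilde LZ\|^2\le(1+\eta)^5\mathcal E(W,b)/\mu^2$.

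Take $q\ge4\kappa\max_X\|Q(X)\|_\infty$. A coordinate wraps only if its scaled noise has magnitude at least $q/4$, and then its error grows by a factor of at most $3$. By dominated convergence, the extra error tends to zero as $q\to\infty$, uniformly in $X$.

**Privacy.** Fix a prover $u$ and a client with value $x$. The other provers' shares of this client's input are uniform and independent of $x$. Given these shares and the coalition's own data, the message of $u$ is a function of $\tilde R_x+z_u$, where $\tilde R_x$ is column $x$ and $\tilde R_\bot=0$. Apply Theorem 1 to each coordinate and compose. The views under $x$ and $\bot$ have distance at most $(1+\eta)\|\tilde R_x\|\le\mu$. ∎

### B.3 Proof of Theorem 3

We may assume that the error is finite. Project the output onto the column space of $W$ and use orthonormal coordinates there. Then $W$ has rank $d$; the proof does not use integrality.

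Put $\xi=\eta/4$, $\tau=\mu/\xi$ and $\nu=2\tau$. Condition (2) gives
$$\nu\le\frac{\xi}{(1+\xi)k}\le\frac1{10}.\tag{3}$$

**The input distribution.** Let $n_0=\lceil8/(\xi\mu^2)\rceil$. Team $u\in[m]$ consists of prover $u$ and $n_0-1$ clients for each $x\in[N]$. Draw independent uniform vectors $\mathbf n_u\in\{0,\dots,n_0-1\}^N$. Among team $u$'s clients for $x$, the first $\mathbf n_{u,x}$ hold $x$ and the rest hold $\bot$. Team $0$ contains the verifier and all remaining clients, who hold $\bot$. The true answer is $\sum_uQ_u$, where $Q_u=W\mathbf n_u$.

Let $T$ contain the public strings and all messages between different teams. Let $\Omega_u$ contain the inputs, coins and shares of team $u$, and put $V_u=(T,(\Omega_{u'})_{u'\ne u})$. The parties outside team $u$ jointly know $V_u$. The output $M$ is a function of $(T,\Omega_0)$.

Now draw $u$ uniformly from $[m]$, and set $V=(u,V_u)$. For every $x\in[N]$,
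$$4\,\mathrm{Hel}^2\big((Q_u,V),(Q_u+W_x,V)\big)\le\mu^2+8/n_0\le(1+\xi)\mu^2.\tag{4}$$
To see this, compare $(\mathbf n_u,V)$ with its shift by one in coordinate $x$. The two boundary faces contribute $2/n_0$ to $\mathrm{Hel}^2$. Elsewhere we compare views on neighboring databases, which contributes at most $\mu^2/4$. Data processing gives (4).

**Lemma 2 (Self-consistent smoothing).** *There are a positive definite matrix $\Sigma$ and an independent, centered, nondegenerate Gaussian vector $G$ such that*
$$\mathsf J(Q_u+G\mid V)=\Sigma^{-1},\qquad\operatorname{Cov}(G)\preceq\nu\Sigma,\qquad W_x^\top\Sigma^{-1}W_x\le(1+2\xi)\mu^2\ \text{ for all }x.$$

*Proof.* Call a positive definite matrix *admissible* if it satisfies the last condition. Define
$$F(\Sigma)=\mathsf J\big(Q_u+\mathcal N(0,\tau\Sigma)\mid V\big)^{-1}.$$
By Appendix A, $F$ is monotone and $F(\Sigma)\preceq\operatorname{Cov}(Q_u)+\tau\Sigma$.

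We first show that $F$ preserves admissibility. Let $\Sigma$ be admissible, let $G\sim\mathcal N(0,\tau\Sigma)$, and fix $w=W_x$. The variable $\zeta=w^\top(\tau\Sigma)^{-1}G$ is Gaussian with variance $\beta\le2\mu^2/\tau=2\xi\mu$.

Let $p$ be the conditional density of $Q_u+G$ given $V$, and put $f=\sqrt p$. Primes denote derivatives along $w$. Norms are $L^2$ norms for Lebesgue measure times the law of $V$. Differentiating the Gaussian kernel gives
$$\frac{p'}p=-\mathbb E[\zeta\mid Q_u+G,V],\qquad\frac{p''}p=\mathbb E[\zeta^2-\beta\mid Q_u+G,V].$$
Since $f''=f\cdot\big(\frac12p''/p-\frac14(p'/p)^2\big)$, Jensen's inequality yields
$$\|f''\|\le\Big(\frac{\sqrt2}2+\frac{\sqrt3}4\Big)\beta\le1.15\beta.$$

Apply Plancherel's identity with the inequality $t^2\le2-2\cos t+t^4/12$. Adding $G$ does not increase the distance in (4), so
$$w^\top F(\Sigma)^{-1}w=4\|f'\|^2\le4\|f(\cdot-w)-f\|^2+\tfrac13\|f''\|^2\le(1+\xi)\mu^2+\tfrac12\beta^2\le(1+2\xi)\mu^2.$$

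Now let $\Sigma_0$ be a large multiple of the identity. It is admissible, and $F(\Sigma_0)\preceq\Sigma_0$ because $\tau<1$. The iterates $\Sigma_{t+1}=F(\Sigma_t)$ are therefore admissible and decreasing.

Admissibility implies $\Sigma_t\succeq W_xW_x^\top/(2\mu^2)$ for each $x$, so $\Sigma_t\succeq WW^\top/(2N\mu^2)\succ0$. The iterates converge to a positive definite limit, and thus $\Sigma_t\preceq2\Sigma_{t+1}$ for some $t$. Take $G\sim\mathcal N(0,\tau\Sigma_t)$ and $\Sigma=\Sigma_{t+1}$. ∎

Write $\Sigma=\sum_i\sigma_i^2\theta_i\theta_i^\top$ with orthonormal $\theta_i$, and define
$$Y_i=\frac{\langle\theta_i,Q_u+G\rangle}{\sigma_i},\qquad K_i=\frac{\mathbb E\langle\theta_i,M-Q(X)\rangle^2}{\sigma_i^2}.$$
The protocol's error is at least $\sum_iK_i\sigma_i^2$. Since $\mathsf J(Y\mid V)$ is the identity, Stam's inequality gives
$$\mathsf h\big((Y_i)_{i\in I}\mid V\big)\ge\frac{|I|}2\log(2\pi e)\qquad\text{for every }I\subseteq[d].\tag{5}$$
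In particular, $\mathrm{mmse}(Y_i\mid V)\ge1$.

For $S\subseteq[m]\setminus\{u\}$, let $C_{u,S}$ be prover $u$'s shares of those items that also involve a prover in $S$. Given $u$, let $S_r$ be a uniform $r$-element subset of $[m]\setminus\{u\}$, independent of everything else.

**Lemma 3 (Posterior variances add).** *For every $i$ and $0\le r\le m-1$,*
$$\mathrm{mmse}(Y_i\mid V,S_r,C_{u,S_r})\le\frac{K_i}{r+1}+\nu.$$

*Proof.* Fix $U\subseteq[m]$ with $|U|=r+1$. Reveal the public strings, $\Omega_{u'}$ for all teams $u'\notin U$, and all shares of items with at least two members in $U$. The items remain independent, and each has at most one unrevealed share. So the variables $(\Omega_u)_{u\in U}$ are conditionally independent.

Next reveal the messages in $T$. The event that they equal a given transcript is an intersection of events, each depending on one team's $\Omega_u$. Conditional independence is therefore preserved.

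Let $\mathcal R$ denote everything revealed. It determines $M$. For each $u\in U$, it is a function of $(V_u,C_{u,U\setminus\{u\}})$. Hence
$$K_i\sigma_i^2\ge\sum_{u\in U}\mathrm{mmse}(\langle\theta_i,Q_u\rangle\mid\mathcal R)\ge\sum_{u\in U}\mathrm{mmse}(\langle\theta_i,Q_u\rangle\mid V_u,C_{u,U\setminus\{u\}}).$$
Average over $U$ and divide by $(r+1)\sigma_i^2$. The independent noise $G$ adds at most $\nu$. ∎

**Lemma 4 (One budget for all directions).** *For distinct indices $i_1,\dots,i_p$ and integers $1\le r_1\le\dots\le r_p\le m-1$,*
$$\sum_{j=1}^p\frac1{2r_j}\log\frac1{K_{i_j}/(r_j+1)+\nu}\ \le\ \min\Big(\frac b{r_1},\frac{kb}m\Big).$$

*Proof.* Define
$$\phi_j(r)=\frac1r\mathsf H(C_{u,S_r}\mid V,S_r,Y_{i_1},\dots,Y_{i_j})\ge0.$$
For fixed $u$, the variable $C_{u,S}$ carries the same information as $(C_{u,\{u'\}})_{u'\in S}$. Han's inequality shows that $\phi_j$ is nonincreasing in $r$. Telescoping gives
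$$\phi_0(r_1)\ge\sum_j\big(\phi_{j-1}(r_j)-\phi_j(r_j)\big)=\sum_j\frac1{r_j}I\big(Y_{i_j};C_{u,S_{r_j}}\mid V,S_{r_j},Y_{i_1},\dots,Y_{i_{j-1}}\big).$$

Put $\alpha_j=\mathsf h(Y_{i_j}\mid V,Y_{i_1},\dots,Y_{i_{j-1}})-\frac12\log(2\pi e)$. By Lemma 3, the $j$-th mutual information is at least
$$\alpha_j+\frac12\log\frac1{K_{i_j}/(r_j+1)+\nu}.$$
All partial sums of the $\alpha_j$ are nonnegative by (5), and the weights $1/r_j$ are nonincreasing. Summation by parts gives $\sum_j\alpha_j/r_j\ge0$.

It remains to bound $\phi_0(r_1)$. A random prover holds at most $b$ bits on average, so $\phi_0(r_1)\le b/r_1$. Each of its shares belongs to $C_{u,S_1}$ with probability at most $(k-1)/(m-1)\le k/m$. So $\phi_0(r_1)\le\phi_0(1)\le kb/m$. ∎

**Extracting a feasible point.** Lemma 3 with $r=0$, together with (5) and (3), gives $K_i\ge1-\nu\ge1/(1+\xi)$. Hence
$$g_i=\max\Big(1,\frac m{(1+\xi)K_i}\Big)$$
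lies in $[1,m]$ and satisfies $m/g_i\le(1+\xi)K_i$.

If $g_i>1$, then (3) gives
$$\frac{K_i}m+\nu\le\frac1{1+\xi}\cdot\frac1{g_i}+\frac\xi{1+\xi}\cdot\frac1k\le\frac1{\min(g_i,k)}.$$
Apply Lemma 4 to these indices with every $r_j=m-1$. This yields
$$\sum_i\log\min(g_i,k)\le2b.\tag{6}$$

If $g_i\ge4$, take $r=\lceil4m/g_i\rceil-1\in[3,m-1]$. Then $K_i/(r+1)+\nu\le\frac12$ and $\frac1{2r}\ge\frac{g_i}{8m}$. Apply Lemma 4 to these indices, sorted by $r$. This yields
$$\sum_{i:\,g_i\ge4}\frac{g_i}k\le8b.\tag{7}$$

For $1\le g<4$, we have $c_k(g)\le2\log g\le4\log\min(g,k)$. For $g\ge4$, we have $c_k(g)\le\log\min(g,k)+2g/k$. By (6) and (7), $\sum_ic_k(g_i)\le24b$.

Finally, put $\bar\mu=\mu\sqrt{1+2\xi}$. Let $L$ have columns $\bar\mu\sigma_i\theta_i$, and let $R$ have rows $\theta_i^\top W/(\bar\mu\sigma_i)$. Then $LR=W$, and $\|R\|_{1\to2}\le1$ by Lemma 2. Therefore
$$\mathcal E(W,24b)\le(1+\xi)(1+2\xi)\mu^2\sum_iK_i\sigma_i^2\le(1+\eta)\mu^2\sum_iK_i\sigma_i^2.$$
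The last sum is at most the protocol's error. ∎

### B.4 Proof of Theorem 4

**Lower bound.** Keep the notation of B.3. It suffices to prove $K_i\ge(1-\nu)m/k$, which implies $g_i\le k$.

Fix $i$, and put
$$y_u=\langle\theta_i,Q_u\rangle/\sigma_i,\qquad\rho_u=y_u-\mathbb E[y_u\mid V_u],\qquad s=\sum_u\mathbb E\rho_u^2.$$
By (5), $s\ge m(1-\nu)$. Let $D=\sum_uy_u-\langle\theta_i,M\rangle/\sigma_i$, so that $\mathbb ED^2=K_i$. Since $D-y_u$ is a function of $V_u$, we have $\mathbb E[D\sum_u\rho_u]=s$.

Condition on the public strings, $\Omega_0$, and the clients' messages between teams. All of these belong to every $V_u$, so each $\rho_u$ remains centered. The following blocks remain mutually independent: the inputs and coins of each team, and the shares of each item.

The message of prover $u$ depends only on its team's block and the items involving $u$. The other provers' messages are functions of their own data, which $V_u$ already contains. Hence $\rho_u$ also depends only on team $u$'s block and the items involving $u$.

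Each block thus affects at most $k$ of the $\rho_u$. In the orthogonal Hoeffding decomposition over the blocks, each nonempty set of blocks therefore occurs in at most $k$ of them. Cauchy–Schwarz on each component gives $\mathbb E(\sum_u\rho_u)^2\le ks$. Hence $s^2\le K_i\cdot ks$, as required.

**Upper bound.** If $k$ divides $m$ and all $g_i\le k$, the groups in B.2 have at most $k$ members. Replace each run of SharedCancel on $g\ge2$ provers by one item. The item samples the run, posts the hints and the sign, and gives each member its leaf label $\ell_u$, which has $O(a+\log g)$ bits.

Each prover then samples $z_u$ from its conditional law given $\ell_u$ and applies the sign. The hints depend on the $z_u$ only through the leaf labels, so the joint law of noise values, leaf labels and hints is unchanged. The analysis in B.2 applies, and the provers exchange no messages. ∎

### B.5 Proofs of the corollaries

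**Lemma 5.** *Let $s_1\ge s_2\ge\cdots$ be the nonzero singular values of $W$. A feasible point of (1), ordered so that $g_1\ge g_2\ge\cdots$, has value at least*
$$\frac mN\Big(\sum_j\frac{s_j}{\sqrt{g_j}}\Big)^2.$$

*Proof.* Let $R^i$ be the $i$-th row of $R$. Since $\sum_i\|R^i\|^2\le N$, Cauchy–Schwarz bounds the value from below by $\frac mN\big(\sum_i\|L_i\|\|R^i\|/\sqrt{g_i}\big)^2$. For every $r\ge0$, the Eckart–Young–Mirsky theorem for the trace norm gives
$$\sum_{i>r}\|L_i\|\|R^i\|\ge\Big\|W-\sum_{i\le r}L_iR^i\Big\|_*\ge\sum_{j>r}s_j.$$
The weights $1/\sqrt{g_i}$ are nondecreasing, so summation by parts completes the proof. ∎

**Proof of Corollary 1.** Taking $L=R=I_N$ and all $g_i=g$ gives the value $Nm/g$. Conversely, the function $x\mapsto c_k(x^{-2})$ is convex and decreasing. By Jensen's inequality, the budget $Nc_k(g)$ forces $\frac1N\sum_{j\le N}g_j^{-1/2}\ge g^{-1/2}$. Lemma 5 then gives the matching bound.

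Apply Theorems 2 and 3 with $\eta=1/2$. The least size lies between $\frac1{24}Nm\,c_k(\frac{2m}{3K})$ and $O(Nm\,c_k(\frac{3m}{2K}))$. Both have the stated order, because $m/K\ge2$. ∎

**Proof of Corollary 2.** By Theorems 2 and 3, it suffices to show that, for $b=N^{\gamma+o(1)}$,
$$\mathcal E(P_N,b)=(1+o(1))\,N\Big(\big(\gamma+(1-\gamma)\sqrt m\big)\frac{\ln N}\pi\Big)^2.$$

Write $P_N=A+\frac12\mathbf 1\mathbf 1^\top$. The matrix $A$ is skew-circulant and hence normal. Its eigenvalues are $1/(1-\zeta)$ for $\zeta^N=-1$, and its unit eigenvectors have entries of modulus $N^{-1/2}$. Its sorted singular values satisfy $t_i=N/(\pi i)+O(1+N/i^2)$. Consequently
$$\sum_{i\le r}t_i=\frac N\pi(\ln r+O(1))\qquad(1\le r\le N).\tag{8}$$

For the lower bound, fix $\xi>0$. At most $b/\log(1+\xi)$ indices have $g_i>1+\xi$, and all have $g_i\le m$. Since $P_N-A$ has rank one, $s_j(P_N)\ge t_{j+1}$. Lemma 5 and (8) give the claimed lower bound with $\sqrt{m/(1+\xi)}$ in place of $\sqrt m$. Let $\xi\to0$.

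For the upper bound, pair conjugate eigenvectors to obtain real invariant planes, and one invariant line if $N$ is odd. The orthogonal projector onto each of these has constant diagonal. Let $(f_i)$ be an orthonormal basis adapted to them, with $\|Af_i\|=t_i$.

Let $r\le\min(N,b/c_k(m))$ be the largest integer that does not split a plane. Set $g_i=m$ for $i\le r$ and $g_i=1$ otherwise. Define
$$v_i=t_i\sqrt{m/g_i},\qquad\Xi=\frac1N\sum_iv_i,\qquad R^i=\sqrt{v_i/\Xi}\,f_i^\top,\qquad L_i=\sqrt{\Xi/v_i}\,Af_i.$$
Then $LR=A$, every column of $R$ has norm $1$, and the value is $N\Xi^2$. By (8), $\Xi=(\gamma+(1-\gamma)\sqrt m+o(1))\ln N/\pi$.

To add the rank-one term, append the row $\theta\mathbf 1^\top$ to $R$ and the column $\mathbf 1/(2\theta)$ to $L$, with group size $1$ and $\theta^2=1/\ln N$. After normalizing $R$, the value is $(1+\theta^2)(N\Xi^2+\frac14mN\ln N)=(1+o(1))N\Xi^2$. ∎
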